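# Long-only portfolios from sparse covariance with √n observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the long-only minimum-variance portfolio over $n$ assets, each correlated with at most $s$ assets, when the covariance must be learned from $N$ observations. The sparsity pattern is unknown and no eigenvalue condition is imposed. We show that the best volatility can be approached to within $\tilde O(s/N)$, whereas the standard guarantee decays as $N^{-1/2}$. A matching lower bound determines the minimax regret for all $7\le s\le n$ and all $N$, up to logarithms. For bounded $s$, about $\sqrt n$ observations are necessary and sufficient to improve on equal weights in the worst case. The portfolio built from the $\ell_1$-penalized $\log\det$ estimator can need nearly $n$. Our procedure is statistically near-optimal, but it is not a polynomial-time algorithm.

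## Introduction

Portfolio selection is a standard motivation for sparse covariance estimation. The available estimators include thresholding (Bickel and Levina 2008) and its positive definite variants (Rothman 2012; Xue, Ma, and Zou 2012).

Kyrillidis et al. (2014) develop a proximal Newton solver for Rothman's criterion and insert its output into the long-only Markowitz problem

$$\min_{w\in\mathcal W}\ w^T\Sigma w,\qquad \mathcal W=\{w\ge0:\ \mathbf 1^Tw=1,\ r^Tw=\mu\}.\tag{1}$$

With $n=1000$ assets and only $N=90$ or $180$ observations, their portfolio has lower risk than the equally weighted one. That benchmark is known to be hard to beat (DeMiguel, Garlappi, and Uppal 2009). Their experiment raises a question: *how short can the sample be if sparsity is all that we know?*

Existing theory does not answer it. The long-only constraint acts as a regularizer (Jagannathan and Ma 2003; Fan, Zhang, and Yu 2012), and with it the sample covariance has excess volatility $O(\sqrt{\log n/N})$ on Gaussian data. This is the familiar rate of convex aggregation (Tsybakov 2003). It reaches the scale $n^{-1/2}$ of a diversified portfolio only when $N\gtrsim n$.

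Thresholding attains the optimal spectral-norm error $s\sqrt{\log n/N}$ (Cai and Zhou 2012). However, this controls relative risk only under a lower bound on the eigenvalues of $\Sigma$. Such a bound excludes close hedges, which are where (1) gains most. We know of no earlier result showing that sparsity alone improves the exponent of $N$.

Our contributions are:

- $(i)$ We give a rule with excess volatility $\tilde O(s/N)$, for any return distribution of bounded kurtosis. If a riskless portfolio exists, the rule's variance is $\tilde O(s^2/N^2)$.
- $(ii)$ We prove that the Gaussian minimax excess volatility is $\min\{s/N,\ N^{-1/2},\ \sqrt{s/n}\}$, up to logarithms.
- $(iii)$ We show that the $\log\det$ plug-in portfolio misses this rate at every tuning that recovers the signs of the nonzero covariances.

## Preliminaries

**Notation:** We write $c,C$ for positive absolute constants and set

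$$L=\log(enN),\qquad H=sL^{3/2}.$$

For $A\succeq0$, let $\|v\|_A=(v^TAv)^{1/2}$. The class $\mathcal C=\mathcal C(n,s)$ consists of the positive semidefinite $n\times n$ matrices with diagonal entries at most one and at most $s$ nonzeros per row. Every $A\in\mathcal C$ satisfies $\|v\|_A\le\|v\|_1$.

We observe i.i.d. centered vectors $x_1,\dots,x_N$ with covariance $\Sigma\in\mathcal C$, and put $\widehat\Sigma=N^{-1}\sum_jx_jx_j^T$. We assume that, for a known $\kappa\ge1$,

$$\mathbb E(v^Tx_1)^4\le\kappa\|v\|_\Sigma^4\quad\text{for all }v.\tag{2}$$

Gaussian data satisfy (2) with $\kappa=3$.

**Problem reformulation:** We allow $\mathcal W$ to be any known nonempty closed convex subset of the unit $\ell_1$ ball. This includes (1) when $r$ is known. The *regret* of $w\in\mathcal W$ is its excess volatility,

$$\mathrm{Reg}(w)=\|w\|_\Sigma-\min_{z\in\mathcal W}\|z\|_\Sigma.$$

**Definition 1 (Resolution).** For $\sigma>0$, let $|v|_{A,\sigma}=\max\{\|v\|_A,\ \sigma\|v\|_1\}$. A pair $(\Theta,w)\in\mathcal C\times\mathcal W$ has *resolution* $\sigma$ if $\mathrm{Reg}(w)\le\sigma$ and

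$$\tfrac12|v|_{\Sigma,\sigma}\le|v|_{\Theta,\sigma}\le2|v|_{\Sigma,\sigma}\quad\text{for all }v.$$

Every pair in $\mathcal C\times\mathcal W$ has resolution $1$.

## The method in brief

We repeatedly halve $\sigma$, using fresh data each time. The current $\Theta$ identifies the portfolios whose volatility is at most about $\sigma$, and the next round measures these more accurately. Informally, sparsity helps twice.

First, each column of the error $\Delta$ of a sparse candidate has at most $2s$ nonzeros. A few tests therefore give $|(\Delta z)_i|\lesssim\sigma\sqrt{s/N}$ for all the low-volatility portfolios $z$ at once.

Second, at relative precision $\gamma$, sparse vectors distinguish only $\exp(\tilde O(s/\gamma^2))$ of these portfolios. With $\gamma\approx\sqrt{s/N}$, we can measure the variance of every representative directly.

The two gains multiply. Replacing a portfolio by its representative changes $z^T\Delta z$ by about $\sigma s/N$. This is smaller than $\sigma^2$ until $\sigma\approx s/N$.

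Using zero covariances to sharpen other estimates is classical when the pattern is known (Chaudhuri, Drton, and Richardson 2007). Coarse-to-fine preconditioning appears in private covariance estimation (Kamath et al. 2019).

## Testing against sparse vectors

We need two ingredients. The first is the standard median-of-means estimate (see Lugosi and Mendelson 2019). All proofs are in the supplementary material below.

**Lemma 1.** *Fix $u,v\in\mathbb R^n$ and $h\ge1$. From $M\ge1$ samples one can compute $\hat c_h(u,v)$ such that, with probability at least $1-e^{-h}$,*

$$|\hat c_h(u,v)-u^T\Sigma v|\le9\sqrt{\kappa h/M}\,\|u\|_\Sigma\|v\|_\Sigma.$$

The second ingredient supplies the test vectors. Part (b) adapts the mistake-bound approach to covering numbers of Zhang (2002).

**Lemma 2.** *Let $\Theta\succeq0$ and $\sigma>0$. Let $\nu=|\cdot|_{\Theta,\sigma}$, with dual norm $\nu^*$ and unit ball $\mathcal B$.*

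*(a) There is $\mathcal U\subset\mathcal B$ with $\log|\mathcal U|\le4sL$ such that $\nu^*(a)\le2\max_{u\in\mathcal U}a^Tu$ for every $2s$-sparse $a$.*

*(b) For every $\beta>0$ there is $\mathcal V(\beta)\subset\mathcal B$ with $\log|\mathcal V(\beta)|\le240H/\beta$ such that each $v\in\mathcal B$ has a representative $v'\in\mathcal V(\beta)$ satisfying*

$$|a^T(v-v')|\le\sqrt\beta\,L^{1/4}\,\nu^*(a)\quad\text{for every $2s$-sparse }a.$$

## CoFiP: Coarse-to-Fine Portfolio

Below, $C_1$ is a sufficiently large absolute constant.

**Algorithm 1 (CoFiP).** Start with $\Theta=I$ and any $w\in\mathcal W$. For $\sigma=\frac12,\frac14,\dots$, do the following as long as $M=\lceil C_1\kappa H/\sigma\rceil$ unused samples remain.

1. Set $b=\max\{\|w\|_\Theta,\sigma\}$. Form the sets of Lemma 2 for $\nu=|\cdot|_{\Theta,\sigma}$.
2. From $M$ unused samples, compute $\hat c_h$ for each pair in the table below.
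3. Choose $\Theta_+\in\mathcal C$ such that $|u^T\Theta_+v-\hat c_h(u,v)|\le9B\sqrt{\kappa h/M}$ for every listed pair $(u,v)$. If none exists, set $\Theta_+=\Theta$.
4. Choose $w_+\in\arg\min_{z\in\mathcal W}z^T\Theta_+z$ and replace $(\Theta,w)$ by $(\Theta_+,w_+)$.

| Pairs | $h$ | $B$ |
|---|---|---|
| $(e_i,u)$ with $i\le n$, $u\in\mathcal U$ | $8sL$ | $4$ |
| $(v,v)$ with $v\in\mathcal V(\sigma)$ | $243H/\sigma$ | $16$ |
| $(w,v)$ with $v\in\mathcal V(b)$ | $243H/b$ | $16b$ |

The conditions on the test sets and on $\Theta_+$ are semialgebraic, and $\mathcal W$ is compact, so all choices can be made measurably.

**Theorem 1 (Regret guarantee).** *Let $\Sigma\in\mathcal C(n,s)$ and assume (2). With probability at least $1-1/N$, the final portfolio $\hat w$ of CoFiP satisfies*

$$\|\hat w\|_\Sigma\le\min_{w\in\mathcal W}\|w\|_\Sigma+C\kappa\,\frac{s\log^{3/2}(enN)}{N}.$$

### Optimality of CoFiP

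From now on, the data are Gaussian and $\mathcal W$ is the probability simplex. This is (1) with equal expected returns. Define

$$\mathcal R(n,s,N)=\inf_{\hat w}\sup_{\Sigma\in\mathcal C(n,s)}\mathbb E\,\mathrm{Reg}(\hat w),\qquad \phi=\min\Big\{\frac sN,\ \frac1{\sqrt N},\ \sqrt{\frac sn}\Big\}.$$

**Theorem 2 (Lower bound).** *For all $7\le s\le n$ and $N\ge1$, we have $\mathcal R(n,s,N)\ge c\phi$. This remains true if all variances lie in $[1/7,1]$ and the sparsity pattern is known.*

**Corollary 1.** *For all $7\le s\le n$ and $N\ge1$,*

$$c\,\phi\le\mathcal R(n,s,N)\le CL^{3/2}\phi.$$

*In particular, for $0<\varepsilon<c$, the sample size needed for regret $\varepsilon/\sqrt n$ is $\min\{s\sqrt n/\varepsilon,\ n/\varepsilon^2\}$, up to logarithmic factors.*

The three terms of $\phi$ are attained by CoFiP, the sample covariance and equal weights, respectively. For bounded $s$, equal weights are minimax optimal up to constants while $N\lesssim\sqrt n$. Beyond that point the minimax regret falls as $1/N$, up to logarithms.

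**Remark 1.** Sparsity must hold in every row. For each $N$ there is $n\le3N$ such that the minimax regret is at least $cN^{-1/2}$ over covariances with variances at most one and at most $3n$ nonzeros in total.

## Application to the log det portfolio

Problem I of Kyrillidis et al. (2014), multiplied by $\rho$, reads

$$\Theta^\star=\arg\min_{\Theta\succ0}\Big\{\tfrac12\|\Theta-\widehat\Sigma\|_F^2-\rho\log\det\Theta+\lambda\|\Theta\|_1\Big\}.\tag{3}$$

Let $w(\Theta^\star)$ minimize $w^T\Theta^\star w$ on the simplex.

Consider $n\ge4$ assets of unit variance. The first three have pairwise correlation $-1/2$, and all other correlations vanish. Then $s=3$, and holding the first three assets equally is riskless.

**Theorem 3.** *In this market, let $N\le cn/\log n$, and fix any $\lambda\ge0$ and $\rho>0$. With probability at least $3/4$, either one of $\Theta^\star_{12},\Theta^\star_{13},\Theta^\star_{23}$ is nonnegative, or*

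$$\mathrm{Reg}(w(\Theta^\star))>\frac1{20\sqrt n}.$$

*For $\lambda=0$, the first alternative can be omitted.*

Equal weights have volatility below $n^{-1/2}$ here. Thus an estimate that finds the three negative covariances still gains at most a constant factor over them. At $N\asymp n/\log n$, CoFiP has volatility $\tilde O(1/n)$.

**Table 1.** Observations needed for worst-case regret $\varepsilon/\sqrt n$, for fixed $s\ge7$ and small fixed $\varepsilon$, ignoring logarithms.

| Rule | Observations |
|---|---|
| Sample covariance | $n$ suffice |
| Criterion (3), with signs recovered | $n$ are necessary |
| CoFiP | $\sqrt n$ suffice |
| Any rule | $\sqrt n$ are necessary |

## Discussion

The main limitation is computational. CoFiP searches over sparsity patterns and uses exponentially many tests. We do not know whether a polynomial-time rule can achieve regret $N^{-1/2-c}$ for bounded $s$ and all $n$. Our bounds also differ by a factor $L^{3/2}$, and the constants are too large to give numerical predictions at $N=90$.

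Theorem 3 indicates what a practical method should change. Criterion (3) tolerates a variance error of order $\lambda$ even on a portfolio whose observed variance is zero. CoFiP instead scales each tolerance to the volatility of the portfolio being tested.

## Supplementary material

### Proof of Lemma 1

By (2) and Cauchy–Schwarz, $(u^Tx_1)(v^Tx_1)$ has variance at most $V=\kappa\|u\|_\Sigma^2\|v\|_\Sigma^2$. Let $k=\lceil8h\rceil\le9h$. If $k>M$, the estimate $0$ satisfies the bound.

Otherwise, take the median of $k$ block means, each over $\lfloor M/k\rfloor\ge M/(18h)$ samples. By Chebyshev's inequality, each block mean errs by more than $9\sqrt{Vh/M}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-k/8}\le e^{-h}$. ∎

### Proof of Lemma 2

For every support $T$ of size $\min\{2s,n\}$, take a $\frac12$-net of the unit sphere of $(\mathbb R^T,\nu^*)$ with at most $5^{2s}$ points. Their union $\mathcal A$ satisfies $\log|\mathcal A|\le2s\log(5n)\le4sL$.

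*(a)* For each $a_0\in\mathcal A$, put into $\mathcal U$ a vector $u\in\mathcal B$ with $a_0^Tu=1$. A $2s$-sparse $a$ with $\nu^*(a)=1$ lies within $\frac12$ of some $a_0$, and the corresponding $u$ has $a^Tu\ge\frac12$.

*(b)* Put $\gamma=\sqrt\beta L^{1/4}$ and $q=1+1/L$, so that $\|z\|_q\le\|z\|_1\le e\|z\|_q$. For $1<q\le2$, the function $\|z\|_q^2/(2(q-1))$ is 1-strongly convex with respect to $\|\cdot\|_q$ (Ball, Carlen, and Lieb 1994). Hence

$$\psi(z)=\tfrac12\|z\|_\Theta^2+\tfrac12e^2L\sigma^2\|z\|_q^2$$

is 1-strongly convex with respect to $\nu$, and $0\le\psi\le5L$ on $\mathcal B$.

Given $v\in\mathcal B$, set $\mathcal K_0=\mathcal B$, and let $v_t$ be the unique minimizer of $\psi$ on $\mathcal K_t$. If some $a\in\pm\mathcal A$ has $a^T(v-v_t)>\gamma/2$, make the cut

$$\mathcal K_{t+1}=\mathcal K_t\cap\{z:\ a^T(z-v_t)\ge\gamma/2\}.$$

This set still contains $v$. If there is no such $a$, stop and set $v'=v_t$.

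Each cut gives $\nu(v_{t+1}-v_t)\ge\gamma/2$. Since $v_t$ minimizes $\psi$ on a convex set containing $v_{t+1}$, we get $\psi(v_{t+1})\ge\psi(v_t)+\gamma^2/8$. There are therefore at most $40L/\gamma^2$ cuts.

The sequence of vectors $a$ determines $v'$. So the set $\mathcal V(\beta)$ of all outputs satisfies

$$\log|\mathcal V(\beta)|\le\frac{40L}{\gamma^2}\log(2|\mathcal A|+1)\le\frac{240sL^2}{\gamma^2}=\frac{240H}\beta.$$

Finally, let $S$ be the maximum of $|a^T(v-v')|$ over the unit sphere of $(\mathbb R^T,\nu^*)$. The stopping rule and the net property give $S\le\gamma/2+S/2$, so $S\le\gamma$. ∎

### Proof of Theorem 1

Condition on the earlier rounds, and suppose that $(\Theta,w)$ has resolution $2\sigma$. We show that $(\Theta_+,w_+)$ has resolution $\sigma$ with probability at least $1-3e^{-3L}$.

**Step 1: the truth passes the tests.** Definition 1 gives

$$\tfrac14|v|_{\Sigma,\sigma}\le\nu(v)\le4|v|_{\Sigma,\sigma}\quad\text{for all }v.\tag{4}$$

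Also $\|e_i\|_\Sigma\le1$ and $\nu(w)\le b\le1$. Thus each listed pair satisfies $\|u\|_\Sigma\|v\|_\Sigma\le B$.

In each row of the table, $h$ exceeds the logarithm of the number of pairs by at least $3L$. By Lemma 1 and a union bound, $\Sigma$ passes all tests with probability at least $1-3e^{-3L}$. We work on this event, so $\Theta_+$ passes them too.

**Step 2: from the tests to all vectors.** Let $\Delta=\Theta_+-\Sigma$. Its columns are $2s$-sparse, and $|u^T\Delta v|\le18B\sqrt{\kappa h/M}$ for every listed pair. Put $\zeta=1/1800$. For $C_1$ large enough, the three rows of the table give

$$\max_{i,\,u\in\mathcal U}|e_i^T\Delta u|\le\frac{\zeta\sqrt\sigma}{2L^{1/4}},\qquad \max_{v'\in\mathcal V(\sigma)}|v'^T\Delta v'|\le\zeta,\qquad \max_{v'\in\mathcal V(b)}|w^T\Delta v'|\le\zeta\sqrt{b\sigma}.$$

By Lemma 2(a), $\nu^*(\Delta e_i)\le\zeta\sqrt\sigma L^{-1/4}$ for every $i$. Now apply Lemma 2(b) to each column of $\Delta$. For $v\in\mathcal B$ with representative $v'\in\mathcal V(\beta)$, it gives

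$$\|\Delta(v-v')\|_\infty\le\zeta\sqrt{\sigma\beta}.$$

Take $\beta=\sigma$. Since $\|v+v'\|_1\le2/\sigma$,

$$|v^T\Delta v|\le|v'^T\Delta v'|+|(v+v')^T\Delta(v-v')|\le3\zeta.$$

Take $\beta=b$. Since $\|w\|_1\le1$,

$$|w^T\Delta v|\le|w^T\Delta v'|+|w^T\Delta(v-v')|\le2\zeta\sqrt{b\sigma}.$$

By homogeneity, for all $v\in\mathbb R^n$,

$$|v^T\Delta v|\le\frac{\nu(v)^2}{600},\qquad|w^T\Delta v|\le\frac{\sqrt{b\sigma}\,\nu(v)}{600}.\tag{5}$$

By (4) and (5), the squares of $|v|_{\Theta_+,\sigma}$ and $|v|_{\Sigma,\sigma}$ differ by at most $\frac{16}{600}|v|_{\Sigma,\sigma}^2$. This proves the norm condition in Definition 1.

**Step 3: the portfolio.** Let $w^\star$ be optimal and put

$$\sigma_\star=\|w^\star\|_\Sigma,\qquad\mathcal E(z)=\|z\|_\Sigma^2-\sigma_\star^2,\qquad D=2\sigma\sigma_\star+\sigma^2.$$

The claim $\mathrm{Reg}(w_+)\le\sigma$ is equivalent to $\mathcal E(w_+)\le D$.

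First-order optimality gives $\|z-w^\star\|_\Sigma^2\le\mathcal E(z)$ for $z\in\mathcal W$. Since $\mathrm{Reg}(w)\le2\sigma$, we have $\mathcal E(w)\le4D$. By (4), we also have $b\le4(\sigma_\star+2\sigma)$, so $b\sigma\le8D$.

Let $z\in\mathcal W$ and $v=z-w$. Then $\|v\|_\Sigma^2\le2\mathcal E(z)+8D$ and $\sigma^2\|v\|_1^2\le4D$. By (4), $\nu(v)^2\le32\mathcal E(z)+128D$. Now (5) yields

$$|z^T\Delta z-w^T\Delta w|=|2w^T\Delta v+v^T\Delta v|\le\frac{b\sigma+2\nu(v)^2}{600}\le\frac{264D+64\mathcal E(z)}{600}.$$

Apply this to $z=w^\star$ and $z=w_+$. Since $w_+$ is optimal for $\Theta_+$,

$$\mathcal E(w_+)\le w^{\star T}\Delta w^\star-w_+^T\Delta w_+\le\frac{528D+64\mathcal E(w_+)}{600}.$$

Hence $\mathcal E(w_+)\le D$.

**Step 4: counting samples.** The initial pair has resolution $1$. There are at most $N$ rounds, so all succeed with probability at least $1-3Ne^{-3L}\ge1-1/N$.

Round $j$ uses at most $2C_1\kappa H2^j$ samples. If exactly $J\ge0$ rounds are completed, then $J+1$ rounds would use more than $N$, so $N<8C_1\kappa H2^J$. The final resolution is therefore $2^{-J}<8C_1\kappa H/N$. ∎

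### Proof of Theorem 2

We hide many small hedging decisions inside a group of assets whose risks nearly cancel.

**Construction.** There is $c_0>0$ such that, for every $K$, some graph on $K$ vertices has maximum degree at most $4$ and a Laplacian $G$ with $v^TGv\ge c_0\|v\|_2^2$ for all $v\perp\mathbf 1$. Random 4-regular graphs give this for large $K$ (Friedman 2008), and paths cover the finitely many other values. Set

$$K=\lfloor\sqrt{n/s}\rfloor,\qquad d=\min\{\lfloor(s-5)/2\rfloor,\lfloor\sqrt N\rfloor\},\qquad\alpha^2=\frac{1}{2(1+1/c_0)\max\{N,Kd\}}.$$

Then $\alpha d\le1$ and $\alpha^2Kd\le1$. The matrix $\Gamma=G+I/K$ satisfies

$$\Gamma\mathbf 1=\mathbf 1/K,\qquad\Gamma\succeq I/K,\qquad(\Gamma^{-1})_{ii}\le1+1/c_0.$$

Take $z\sim\mathcal N(0,\Gamma)$ and standard Gaussians $f_i,g_{ij}^\pm$ for $i\le K$ and $j\le d$, all independent. For a sign array $\xi\in\{+,-\}^{K\times d}$, define *leaf* and *hub* returns by

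$$y_{ij}^\pm=f_i+g_{ij}^\pm,\qquad X_i=z_i-\alpha\sum_{j=1}^dy_{ij}^{\xi_{ij}}.$$

These are $K(2d+1)\le n$ assets. Split the remaining assets into $P\le\lceil n/s\rceil\le4K^2$ groups of size at most $s$. Each group consists of copies of a new independent standard Gaussian.

Each row of the covariance has at most $s$ nonzeros, in positions that do not depend on $\xi$. All variances lie in $[1,7]$. Dividing the covariance by $7$ puts it in $\mathcal C$ and divides regrets by $\sqrt7$, so we work with the unscaled returns.

**The optimum.** Let a portfolio have hub weights $h_i$, leaf weights $w_{ij}^\pm$ and group totals $p_l$. Its net exposure to a leaf is $a_{ij}^\pm=w_{ij}^\pm-\alpha h_i\mathbb 1\{\xi_{ij}=\pm\}$. Its variance is

$$Q(h,a,p)=h^T\Gamma h+\|a\|_2^2+\sum_i\Big(\sum_{j,\pm}a_{ij}^\pm\Big)^2+\|p\|_2^2,$$

and its budget constraint is $(1+\alpha d)\mathbf 1^Th+\mathbf 1^Ta+\mathbf 1^Tp=1$.

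By Lagrange multipliers, the minimum $R$ of $Q$ on this hyperplane satisfies

$$\frac1R=(1+\alpha d)^2K^2+\frac{2dK}{2d+1}+P\le9K^2.$$

It is attained at the constant vectors with entries $h_\star=R(1+\alpha d)K$, $a_\star=R/(2d+1)$ and $p_\star=R$. The corresponding weights are nonnegative, so this is also the long-only optimum. Moreover,

$$h_\star^2\le R,\qquad h_\star^2/\sqrt R\ge K^2R^{3/2}\ge1/(27K).\tag{6}$$

**Regret counts sign errors.** The excess variance $\mathcal E$ of a portfolio equals $Q$ evaluated at its difference from the optimum. Thus

$$\mathcal E\ge\frac1K\sum_i(h_i-h_\star)^2+\frac12\sum_{i,j}(a_{ij}^+-a_{ij}^-)^2.$$

We have $w_{ij}^+-w_{ij}^--\xi_{ij}\alpha h_\star=(a_{ij}^+-a_{ij}^-)+\xi_{ij}\alpha(h_i-h_\star)$. Since $\alpha^2d\le1/K$,

$$\sum_{i,j}(w_{ij}^+-w_{ij}^--\xi_{ij}\alpha h_\star)^2\le4\mathcal E.$$

Guess $\xi_{ij}$ by the sign of $w_{ij}^+-w_{ij}^-$, breaking ties in a fixed way, and let $F\le Kd$ count the errors. Then $\mathcal E\ge E_0:=\alpha^2h_\star^2F/4$. By (6), $E_0\le R$ and

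$$\mathrm{Reg}\ge\sqrt{R+E_0}-\sqrt R\ge\frac{E_0}{3\sqrt R}\ge\frac{\alpha^2F}{324K}.\tag{7}$$

**Sign errors are unavoidable.** We use Assouad's argument. Given the leaves, the hubs are Gaussian with covariance $\Gamma$. Flipping $\xi_{ij}$ shifts their mean by $\pm\alpha(y_{ij}^+-y_{ij}^-)e_i$. The Kullback–Leibler divergence between the two $N$-sample laws is therefore $N\alpha^2(\Gamma^{-1})_{ii}\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\xi$, every guess is thus wrong with probability at least $1/4$, so $\mathbb EF\ge Kd/4$. By (7),

$$\mathbb E\,\mathrm{Reg}\ge c\alpha^2d\ge c'\min\{d/N,1/K\}.$$

Since $d\ge\min\{s,\sqrt N\}/8$ and $1/K\ge\sqrt{s/n}$, the theorem follows. ∎

**Proof of Remark 1.** Repeat the construction with $K=d=\lfloor\sqrt N\rfloor$, $f_i=0$ and no extra groups. Then $n=K(2d+1)\le3N$, and there are at most $5K+4Kd\le3n$ nonzeros. The third term of $Q$ disappears, so $a_\star=R$ and $1/R=(1+\alpha d)^2K^2+2dK\le9K^2$. The rest of the proof is unchanged and gives regret at least $cd/N$. ∎

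### Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, we use the best of three rules.

Regret never exceeds one, so Theorem 1 gives expected regret at most $CsL^{3/2}/N$. Equal weights have volatility at most $\sqrt{s/n}$, because $\mathbf 1^T\Sigma\mathbf 1\le ns$.

For the sample covariance, we use the matrix deviation inequality (Vershynin 2018, Theorem 9.1.1). For a standard Gaussian $N\times n$ matrix $A$, a standard Gaussian vector $g$ and a bounded set $T\subset\mathbb R^n$,

$$\mathbb E\sup_{z\in T}\big|\|Az\|_2-\sqrt N\|z\|_2\big|\le C\,\mathbb E\sup_{z\in T}|g^Tz|.$$

With $T=\Sigma^{1/2}\mathcal W$, the right side is at most $C\sqrt{\log(en)}$. Any minimizer of $\|w\|_{\widehat\Sigma}$ therefore has expected regret at most $C\sqrt{L/N}$.

The sample-size statement follows because $c\sqrt{s/n}>\varepsilon/\sqrt n$ when $\varepsilon<c$. ∎

### Proof of Theorem 3

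Write $\Theta=\Theta^\star$ and $\Lambda=\max\{\lambda,\sqrt\rho\}$. The optimality condition of (3) is

$$\Theta-\rho\Theta^{-1}=\widehat\Sigma-\lambda Z,\tag{8}$$

where $Z\in\partial\|\Theta\|_1$ if $\lambda>0$, and we set $Z=0$ if $\lambda=0$. Every $\theta>0$ satisfies $\theta\le|\theta-\rho/\theta|+\sqrt\rho$. Diagonalizing $\Theta$ therefore gives

$$\|\Theta v\|_2\le\lambda\|Zv\|_2+\sqrt\rho\,\|v\|_2\quad\text{for }v\in\ker\widehat\Sigma.\tag{9}$$

**Good portfolios look risky.** Let $t=(e_1+e_2+e_3)/3$. Almost surely $\widehat\Sigma t=0$, so (9) gives $\|\Theta t\|_2\le2\Lambda\sqrt n$.

Suppose that the three estimated covariances are negative, or that $\lambda=0$. Then $-\lambda t^TZt=\lambda/3$. By (8) and Cauchy–Schwarz,

$$t^T\Theta t=\frac\lambda3+\rho\,t^T\Theta^{-1}t\ge\frac\lambda3+\frac{\rho}{9\,t^T\Theta t}.$$

Hence $t^T\Theta t\ge\Lambda/3$.

Let $w$ be a portfolio with $\|w\|_\Sigma\le1/(20\sqrt n)$. Write $w=\theta t+y$ with $\theta=w_1+w_2+w_3\le1$, so that $y\perp t$. Since $\Sigma\succeq I$ on $t^\perp$, we have $\|y\|_2\le1/(20\sqrt n)$ and $1-\theta\le\sqrt n\|y\|_2\le1/20$. Consequently,

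$$w^T\Theta w\ge(19/20)^2\Lambda/3-\Lambda/5>\Lambda/10.\tag{10}$$

**Another portfolio looks safer.** Let $m=n-3$. Let $\Pi$ be the orthogonal projector onto the vectors of $\ker\widehat\Sigma$ whose first three coordinates vanish, and put $u=\Pi\mathbf 1$.

On the last $m$ coordinates, $\Pi=I-\Pi'$, where $\Pi'$ is a uniformly random projector of rank $N$. By rotation invariance,

$$\Pi'\mathbf 1=\tau\mathbf 1+\sqrt{m\tau(1-\tau)}\,\omega,$$

where $\mathbb E\tau=N/m$ and $\omega$ is independent of $\tau$ and uniform on the unit sphere of $\mathbf 1^\perp$. For $c$ small enough, this gives

$$\mathbb E\|\Pi'\mathbf 1\|_\infty\le N/m+C\sqrt{N\log m/m}\le1/16.$$

With probability at least $7/8$, the last $m$ entries of $u$ are therefore all at least $1/2$.

Let $S$ be a diagonal matrix that changes the signs of some of the last $m$ assets. This preserves the law of the data and maps $(Z,\Pi)$ to $(SZS,S\Pi S)$. Averaging over $S$ gives

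$$\mathbb E\|Zu\|_2^2=\mathbb E\|Z\Pi\|_F^2\le n^2.$$

So $\|Zu\|_2\le3n$ with probability at least $7/8$.

On both events, $\bar u=u/\|u\|_1$ is a long-only portfolio. Using (9), $\|u\|_2\le\sqrt n$ and $\|u\|_1\ge m/2$, we get

$$\bar u^T\Theta\bar u\le16\Lambda n^{3/2}/m^2<\Lambda/10.$$

The last step holds because $1\le N\le cn/\log n$ forces $n$ to be large. By (10), no portfolio of volatility at most $1/(20\sqrt n)$ minimizes $w^T\Theta w$. Since the optimal volatility is zero, the theorem follows. ∎
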